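# A Short Proof of the Eigenvalue Bound for Markov Chain Simulations of Binary Matrices

Claude

*Autonomous unpublished manuscript*

**Key Words:** Markov chain, spectral gap, binary matrices, maximum principle

**Abstract:** Fix row and column sums that are realized by at least two binary matrices, each with $N$ ones. We give a short, self-contained proof that Krebs's interchange chain on these matrices has second largest eigenvalue at most $1-2/\binom N2$. This estimate is due, in another normalization, to Fu, Qin and Wang, and it implies both main results of Krebs's report. We keep their reduction to matrices with three rows, and settle that case by looking twice at a maximum.

## 1. Introduction:

Suppose we want a random $m\times n$ matrix of 0s and 1s with prescribed row and column sums. An *interchange* replaces one of the submatrices

$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad \begin{bmatrix}0&1\\1&0\end{bmatrix}$$

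by the other, and so preserves all of these sums. Ecologists and statisticians sample by making random interchanges, and the question is how many are needed.

Krebs [10] studied the chain that picks two of the $N$ ones at random and makes the interchange they determine, if there is one. His main results, Propositions 6 and 7 of [10], give a system of paths with small congestion and a resulting bound on the second largest eigenvalue $\beta_1$. Both involve the number of matrices with slightly perturbed sums, so the eigenvalue bound is polynomial only under a further stability condition. We prove that

$$\beta_1\le 1-2\Big/\binom N2$$

whenever there are at least two matrices with the given sums. This is stronger than Krebs's eigenvalue bound, and his bound on paths follows from it.

Kannan, Tetali and Vempala [9] conjectured that interchanges mix rapidly for all row and column sums. Path arguments established this for stable families; see Amanatidis and Kleer [1] and Erdős et al. [7]. Fu, Qin and Wang [8] proved the conjecture for binary matrices, and their Theorem 2.2 is equivalent to the estimate above. They compare interchanges with resampling two whole rows, and use a method of Caputo [3] to reduce to three rows. The difficulty lies in the three-row case, which they treat by harmonic analysis on Johnson schemes. The shortest treatment of that case known to us is in a preprint of OpenAI [11] on general graphs.

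We follow the outline of [8]. Our contribution is the proof of the three-row case, Lemma 3. It shows that a slowly decaying eigenfunction is unchanged when two columns of equal sum are exchanged, and then uses that symmetry to show that it is constant. No matrices are counted and no function space is decomposed.

Section 2 fixes notation. Section 3 treats the resampling of pairs of rows, and ends with a comparison to the earlier proofs. In Section 4 we deduce Krebs's eigenvalue bound (Proposition 5) and, afterwards, his bound on paths (Proposition 6).

## 2. Some Definitions:

Let $\mathfrak A=\mathfrak A(\mathbf r,\mathbf s)$ be the set of binary matrices with row sums $\mathbf r=(r_1,\dots,r_m)$ and column sums $\mathbf s=(s_1,\dots,s_n)$. We assume that it is not empty, and put $N=\sum r_i$. Write $M\sim M'$ if two matrices differ by an interchange. This defines the *interchange graph*, whose Laplacian is

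$$Lf(M)=\sum_{M'\sim M}\big(f(M)-f(M')\big).$$

Functions on $\mathfrak A$ are real, with inner product $\langle f,g\rangle=\sum_M f(M)g(M)$. For symmetric operators, $A\succeq B$ means that $A-B$ is positive semidefinite.

We recall Ryser's theorem [12], with its usual proof.

**Theorem 1.** *The interchange graph is connected.*

**Proof:** Order the columns so that $s_1\ge\dots\ge s_n$. Suppose row 1 reads $(0,1)$ in columns $a<b$. Below row 1, column $a$ has more ones than column $b$, so some row reads $(1,0)$ there. An interchange then moves a 1 of row 1 to the left. Repeating this joins every matrix to one with first row $(1,\dots,1,0,\dots,0)$. These matrices are joined to each other by induction on $m$. ∎

Let $p$ be a pair of rows. The *$p$-class* of $M$ consists of the matrices in $\mathfrak A$ that agree with $M$ outside those rows. A column is *free* if its two entries in the rows $p$ differ. A free column is oriented *up* if the 1 is in the upper of these rows, and *down* otherwise.

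Within a $p$-class, the set of free columns, the number of up columns, and all the non-free columns are fixed. Every choice of that many up columns from the free ones gives exactly one member of the class.

Let $E_pf(M)$ be the average of $f$ over the $p$-class of $M$, and put

$$H_p=I-E_p,\qquad H=\sum_p H_p .$$

Both $E_p$ and $H_p$ are orthogonal projections.

## 3. Resampling Pairs of Rows:

**Proposition 2.** *If $\sum_M f(M)=0$, then $\langle f,Hf\rangle\ge\langle f,f\rangle$.*

**Proof:** We begin with three rows.

**Lemma 3.** *If $m=3$, every eigenvalue of $H$ is either $0$ or at least $1$. Equivalently, $H^2\succeq H$.*

**Proof:** Let $K=E_{12}+E_{13}+E_{23}=3I-H$, and suppose that $Kf=\kappa f$ with $\kappa>2$. It is enough to show that $f$ is constant.

*i. Exchanging two columns of equal sum does not change $f$.*

Let $\sigma:\mathfrak A\to\mathfrak A$ be such an exchange, and put $g=f-f\circ\sigma$. Since $\sigma$ carries $p$-classes to $p$-classes, it commutes with $K$. Hence $Kg=\kappa g$, and also $g\circ\sigma=-g$.

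Choose $M$ maximizing $|g|$. The two columns agree in some row of $M$, since otherwise their equal sums would add up to 3. Let $p$ be the other two rows. Then $\sigma$ maps the $p$-class of $M$ onto itself while reversing the sign of $g$, so $E_pg(M)=0$. Only two terms of $Kg(M)$ remain, and so $\kappa|g(M)|\le2|g(M)|$. Thus $g=0$.

*ii. No interchange changes $f$.*

Choose $X\sim Y$ maximizing $\delta=|f(X)-f(Y)|$. Say the interchange is in rows 1, 2 and columns $a,b$. If row 3 has equal entries in these columns, the interchange just exchanges two columns of equal sum, and $\delta=0$ by *i*. Otherwise we may choose the names so that columns $a,b$ read

$$X:\ \begin{bmatrix}0&1\\1&0\\1&0\end{bmatrix},\qquad\qquad Y:\ \begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix}.$$

Thus column $a$ has sum 2 and column $b$ has sum 1. We claim that

$$|E_{23}f(X)-E_{23}f(Y)|\le\delta. \tag{1}$$

By symmetry the same then holds for $E_{13}$. Since $E_{12}f(X)=E_{12}f(Y)$, adding the three terms gives $\kappa\delta\le2\delta$. So $\delta=0$, and $f$ is constant by Theorem 1.

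To prove (1), take classes and orientations with respect to rows 2 and 3. If $F$ is the set of free columns of $X$, then that of $Y$ is $F\cup\{a,b\}$. Both orientations occur in $Y$, and hence in every member of its class. Draw $Y_1$ uniformly from that class, and make two moves.

* If $a$ and $b$ are oppositely oriented in $Y_1$, put $Y_2=Y_1$. Otherwise choose $c\in F$ uniformly among the columns oriented opposite to them. Being free, $c$ has sum 1 or 2. Exchange it with whichever of $a,b$ has the same sum, and call the result $Y_2$. This only reverses the orientations of the two exchanged columns. By *i*, $f(Y_2)=f(Y_1)$.

* In columns $a,b$ of $Y_2$, row 1 reads $(1,0)$ and exactly one other row reads $(0,1)$. Make the interchange in these two rows, and call the result $X_1$. It has the same first row as $X$, so it lies in the class of $X$.

By the choice of $\delta$, we have $|f(X_1)-f(Y_1)|\le\delta$. The orientations of $X_1$ on $F$ are those of $Y_1$, with $c$ reversed if it was chosen. This rule treats all columns of $F$ alike, whatever their sums. So the set of up columns of $X_1$ is a random subset of $F$, of fixed size, whose law is invariant under permutations of $F$. Hence $X_1$ is uniform on the class of $X$, and taking expectations gives (1). ∎

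We return to general $m$, using Caputo's argument [3] as in [8]. For a set $T$ of three rows let $H_T=\sum_{p\subset T}H_p$. Two distinct pairs of rows either are disjoint or lie in exactly one triple. Since $H_p^2=H_p$,

$$H^2-H=\sum_{p\ne q}H_pH_q=\sum_{p\cap q=\emptyset}H_pH_q+\sum_T\big(H_T^2-H_T\big). \tag{2}$$

Resampling a pair of rows reads and alters only those rows. So for disjoint $p$ and $q$ the projections $H_p$ and $H_q$ commute, and $H_pH_q\succeq0$. Fixing the rows outside $T$ splits $\mathfrak A$ into sets of three-row matrices with prescribed sums. On each of these, $H_T$ is the operator of Lemma 3, so $H_T^2\succeq H_T$.

By (2), every eigenvalue of $H$ is therefore $0$ or at least $1$. If $Hf=0$, then $\sum_p\|H_pf\|^2=\langle f,Hf\rangle=0$. So no interchange changes $f$, and $f$ is constant by Theorem 1. The proposition follows. ∎

**Remark:** The statement of Lemma 3 is Theorem 5.1 of [8]. Both earlier proofs treat separately the functions of certain counts, namely the numbers of columns of each pattern. For these, both compute the law of the counts, prove stochastic domination from likelihood ratios, and build a quantile coupling. For the remaining functions, [8] uses Johnson harmonics. In [11], a dual variance inequality is proved instead, by decomposing row functions into eigenspaces of a transposition Laplacian, and the two parts are joined by conditional variance. Steps *i* and *ii* replace all of this.

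Step *i* shares with [11] the observation that exchanging two columns of equal sum affects at most two rows. In step *ii*, the pattern of one vanishing term and two non-expanding terms is that of [8, Lemma 5.3]. Here the coupling is made directly on matrices, by a single column exchange. Bounding an eigenvalue by a contraction across edges is a standard device; see Chen [5] and Bubley and Dyer [2].

## 4. Simulating Binary Matrices:

From now on let $|\mathfrak A|\ge2$, so that $m,N\ge2$. Krebs's chain moves from $M$ as follows.

i. Choose uniformly an unordered pair of distinct entries equal to 1.

ii. If they are opposite corners of a $2\times2$ submatrix whose other two entries are 0, make that interchange.

iii. In every other case, stay at $M$.

Each neighbor of $M$ arises from exactly one pair, so the transition matrix is $P=I-L/\binom N2$. Let $\beta_1$ be its second largest eigenvalue.

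Krebs states his bounds in terms of $\mathcal S=\mathfrak A\cup\mathfrak A'\cup\mathfrak A''$. Here $\mathfrak A'$ consists of the binary matrices for which one row sum and one column sum are lowered by 1, and $\mathfrak A''$ of those for which two of each are lowered by 1. Put $B=\binom{m-1}2+1$.

We first pass from $H$ to $L$. Comparisons of this kind appear in Carstens and Kleer [4] and in [8]. On a single class, what we need is a weak form of the Bernoulli–Laplace spectral gap of Diaconis and Shahshahani [6], and we prove it directly.

**Proposition 4.** *If $\sum_M f(M)=0$, then $\langle f,Lf\rangle\ge2\langle f,f\rangle$.*

**Proof:** Write $L=\sum_pL_p$, where $L_p$ uses only the interchanges in rows $p$. By Proposition 2, it suffices to show that $L_p\succeq2H_p$ on each $p$-class.

On such a class, $L_p=\sum_\tau(I-\tau)$, where $\tau$ runs over the transpositions of two free columns, acting on their orientations. Each $I-\tau$ is positive semidefinite. Each $\tau$ commutes with $L_p$, because conjugation permutes the transpositions.

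Suppose $L_pf=\lambda f$ with $f$ not constant on the class. Then $g=f-\tau f\ne0$ for some $\tau$. Since $L_pg=\lambda g$ and $\tau g=-g$,

$$\lambda\langle g,g\rangle=\langle g,L_pg\rangle\ge\langle g,(I-\tau)g\rangle=2\langle g,g\rangle .$$

So $L_p$ annihilates constants and is at least 2 on their orthogonal complement. That is, $L_p\succeq2H_p$. ∎

**Proposition 5.** *For all row and column sums with $|\mathfrak A|\ge2$,*

$$\beta_1\ \le\ 1-\frac{2}{\binom N2}\ \le\ 1-\frac18\left(2\binom N2\,B\,\frac{|\mathcal S|}{|\mathfrak A|}\right)^{-2}.$$

**Proof:** The first inequality is Proposition 4, since $P=I-L/\binom N2$. The second holds because the quantity in parentheses is at least $\binom N2\ge1$. ∎

The last expression is the bound of [10, Proposition 7], so the proof of that result is complete. The first bound does not involve $|\mathcal S|/|\mathfrak A|$, and is polynomial without the stability condition of [10, Proposition 8]. If the two ones are drawn with replacement, the same argument gives $\beta_1\le1-4/N^2$, which also implies Krebs's bound.

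Although we did not need paths, the bound of [10, Proposition 6] can now be recovered as well. The idea that fast mixing yields flows of small congestion goes back to Sinclair [13].

**Proposition 6.** *If $|\mathfrak A|\ge2$, one can choose a path in the interchange graph for every ordered pair of distinct matrices so that each edge lies on at most*

$$\big(2+\tfrac12\log|\mathfrak A|\big)\,|\mathfrak A|\ \le\ 2B\,|\mathcal S|$$

*of the paths.*

**Proof:** Put $V=|\mathfrak A|$. For $x\in\mathfrak A$, let $\mathbf 1_x$ be its indicator and set

$$u_x=\int_0^\infty\big(Ve^{-tL}\mathbf 1_x-1\big)\,dt,\qquad\text{so that}\qquad Lu_x=V\mathbf 1_x-1 .$$

Send flow $u_x(y)-u_x(z)$ from $y$ to $z$ along each edge. The net outflow is $V-1$ at $x$ and $-1$ at every other vertex.

We can round each edge value up or down to an integer without changing these outflows. Indeed, no vertex meets exactly one non-integer edge, so the non-integer edges, if there are any, contain a cycle. Push flow around it until one of its values first becomes an integer, and repeat.

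The rounded flow splits into cycles and one path from $x$ to each other vertex. At most $1+|u_x(y)-u_x(z)|$ of these paths use the edge $\{y,z\}$. Sum over $x$, and use the symmetry of $e^{-tL}$. The total number of paths on this edge is at most

$$V+V\int_0^\infty\big\|e^{-tL}(\mathbf 1_y-\mathbf 1_z)\big\|_1\,dt\ \le\ V+V\int_0^\infty\min\big(2,\sqrt{2V}e^{-2t}\big)\,dt\ =\ V\Big(2+\tfrac12\log\tfrac V2\Big).$$

Here the bound 2 holds because $e^{-tL}$ is stochastic, and the other bound follows from Cauchy–Schwarz and Proposition 4.

Finally, $V\le\prod_j\binom m{s_j}\le m^N$ and $\log m\le m-1\le B$, so $2+\frac12\log V\le2B(N+1)$. Deleting a 1 from a matrix of $\mathfrak A$ gives a matrix of $\mathfrak A'$ whose sums reveal the deleted position. Hence $|\mathfrak A'|\ge NV$ and $|\mathcal S|\ge(N+1)V$, which gives the second inequality. ∎

The chain $P$ can be periodic, as it is for permutation matrices, so for simulation one uses $(I+P)/2$. By Proposition 5, its eigenvalues other than 1 lie in $[0,\,1-1/\binom N2]$. After $t$ steps from any starting matrix, its total variation distance from the uniform distribution is therefore at most $\frac12m^{N/2}\exp\big(-t/\binom N2\big)$.
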